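# KERNEL MAXIMUM CORRENTROPY REGRESSION WITH AN ANNEALED SCALE: GLOBAL CONVERGENCE OF GRADIENT DESCENT UNDER A DOMINANT MODE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel gradient descent for the maximum correntropy criterion when the scaling parameter is lowered gradually, during the iterations, from infinity to a prescribed value $\sigma_*>0$. The responses are bounded. At every input and every scale above $\sigma_*$, the smoothed conditional density is assumed to have a highest mode that is uniformly nondegenerate and uniformly higher than its other modes. Under a covering number condition with exponent $\zeta$ and an approximation condition with exponent $\beta\le1$ on the path of highest modes, the projected last iterate estimates the highest mode at scale $\sigma_*$ with expected squared error $O(m^{-2\beta/(2\beta+\zeta)})$ from $m$ samples. This is the rate of least squares theory, although the noise may be asymmetric and the conditional risk may have many local minima. The mode condition holds if, at each input, a fixed fraction greater than $1/2$ of the responses lies in an interval that is sufficiently short relative to $\sigma_*$, whatever the remaining responses are. Finally, for $\beta<1$, every fixed finite list of scales fails on some problem satisfying our assumptions, even with infinite data.

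## 1. Introduction

Correntropy [17] compares two random variables through a Gaussian window, and the maximum correntropy criterion (MCC) fits a model by making this similarity large. In regression, one is given a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ of independent copies of a pair $(X,Y)$ with law $\rho$. MCC then minimizes the empirical risk for the loss
$$\phi_\sigma(r)=\sigma^2\big(1-e^{-r^2/(2\sigma^2)}\big),\qquad \phi_\infty(r)=r^2/2 .$$
A residual much larger than the scaling parameter $\sigma$ has almost no influence on the fit. This gives robustness to outliers, and it also makes the loss nonconvex.

The target of MCC is determined by the conditional risk
$$\Phi_\sigma(x,a)=\mathbb E[\phi_\sigma(a-Y)\mid X=x]=\sigma^2-\sqrt{2\pi}\,\sigma^3p_\sigma(a|x),\tag{1.1}$$
where $p_\sigma(\cdot|x)$ is the density of the conditional law of $Y$ convolved with $N(0,\sigma^2)$. The minimizer $f_\sigma(x)$ is the highest mode of this density, and $f_\infty$ is the conditional mean $f_\rho$. When $\sigma$ is small, $f_\sigma$ nearly ignores distant outliers, but each cluster of outliers can create another local minimum of (1.1).

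Hu [13] analyzed gradient descent for MCC in a reproducing kernel Hilbert space (RKHS). Using a refined bound on the norms of the iterates and a projection of the last iterate, that paper nearly obtained the best known rates of regularized least squares. With $T$ steps of constant size, however, it requires $\sigma^2\ge T^{2+\beta}$, and its error bound contains the term $T^3/\sigma^2$. In this regime the residuals stay where $\phi_\sigma$ is convex, so no observation is rejected. The paper concludes that $\sigma$ trades robustness against the rate of convergence.

We show that a small final scale need not slow the rate. The only change to the algorithm is that $\sigma$ decreases during the run. For bounded responses and a bounded Mercer kernel satisfying a covering number condition, we prove the following.

- If the highest mode is uniformly dominant at all scales above $\sigma_*$, the last iterate obeys an error bound and a norm bound of the kind known for convex losses (Theorem 1). An approximation condition on the path $\sigma\mapsto f_\sigma$ then gives the rate $m^{-2\beta/(2\beta+\zeta)}$ in expectation (Theorem 2).
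- Dominance holds under arbitrary input-dependent contamination of any fraction $\varepsilon<1/2$, provided that the inlier noise is small enough relative to $\sigma_*$. If the RKHS is dense in $L^2$, the algorithm is then consistent for $f_{\sigma_*}$ without any smoothness assumption (Theorem 3).
- For $\beta<1$, a fixed finite list of scales cannot replace the gradual decrease in the infinite-sample iteration, however long each scale is used (Theorem 4).

Section 2 gives the setting and the results, and Section 3 compares them with earlier work. The theorems are proved in Section 4, and the examples are verified in the Appendix.

## 2. Preliminaries and main results

Let $\mathcal X$ be a separable metric space and $K$ a Mercer kernel on $\mathcal X$, with RKHS $\mathcal H_K$ and $K_x=K(x,\cdot)$. We assume throughout that $K$ and $Y$ are bounded, and normalize them so that
$$K(x,x)\le1,\qquad |Y|\le1 .$$
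We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, where $\rho_X$ is the law of $X$. The projected function $\hat f$ is $f$ truncated to $[-1,1]$.

Fix a final scale $0<\sigma_*<\infty$. We parametrize the scales in $[\sigma_*,\infty]$ by
$$\sigma(u)=(e^u-1)^{-1/2},\qquad 0\le u\le U:=\log(1+\sigma_*^{-2}).$$

**Definition 1.** Let $T\in\mathbb N$ and $0<\eta\le1$. Put $u_t=U\max\{t-T,0\}/T$ and $\sigma_t=\sigma(u_t)$. Annealed gradient descent starts at $f_1=0$ and sets
$$f_{t+1}=f_t-\frac\eta m\sum_{i=1}^m\phi'_{\sigma_t}\big(f_t(x_i)-y_i\big)K_{x_i},\qquad 1\le t\le 2T.\tag{2.1}$$
Its output is $\hat f_{2T+1}$.

The first $T$ steps are least squares steps. During the next $T$ steps the scale decreases to $\sigma_*$.

**Assumption 1.** There is $\gamma\in(0,1/2]$ such that, for $\rho_X$-almost every $x$ and all $\sigma\in[\sigma_*,\infty]$, the function $\Phi_\sigma(x,\cdot)$ has a minimizer $f_\sigma(x)$ with
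$$\Phi_\sigma(x,a)-\Phi_\sigma(x,f_\sigma(x))\ge\gamma\min\{(a-f_\sigma(x))^2,\sigma^2,1\},\qquad a\in\mathbb R.\tag{2.2}$$

This condition concerns one-dimensional problems only. It allows any number of further local minima, and it requires no regularity in $x$.

The minimizer lies in $[-1,1]$. It is unique, hence measurable in $x$ and continuous in $u$. At the minimizer, $\partial_a^2\Phi_\sigma\ge2\gamma$. By the implicit function theorem, the velocity
$$v_u(x)=\partial_uf_{\sigma(u)}(x)$$
exists and is continuous in $u$. It is bounded, as shown in (4.3) below.

**Assumption 2.** Let $\mathcal N(B_1,r)$ be the covering number at radius $r$ of the unit ball of $\mathcal H_K$ in the empirical $L^2$ metric. For some $\zeta\in(0,2)$ and $c_\zeta>0$, and all $m$,
$$\mathbb E\log\mathcal N(B_1,r)\le c_\zeta r^{-\zeta},\qquad r>0.$$

This is the capacity condition of [13, 16]. For $g\in L^2_{\rho_X}$, define the approximation error, and its version along the path, by
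$$D(g,\lambda)=\min_{h\in\mathcal H_K}\big\{\|h-g\|_\rho^2+\lambda\|h\|_K^2\big\},\qquad \mathcal D(\lambda)=D(f_\rho,\lambda)+\int_0^UD(v_u,\lambda)\,du .$$

Our first theorem controls the error and the norms of the iterates together.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\lambda:=1/(\eta T)\le1$. Put*
$$\mathcal R=\|\hat f_{2T+1}-f_{\sigma_*}\|_\rho^2+\lambda\max_{T<t\le2T+1}\|f_t\|_K^2 .$$
*Then*
$$\mathbb E\,\mathcal R\le C_*\Big(\mathcal D(\lambda)+\lambda+\frac{\lambda^{-\zeta/2}}m\Big).\tag{2.3}$$
*Moreover, for $0<\delta<1$, with confidence at least $1-\delta$,*
$$\mathcal R\le C_*\Big(\mathcal D(\lambda)+\lambda+\frac{\lambda^{-\zeta/2}}m+\frac{1+\mathcal D(\lambda)/\lambda}{m}\log\frac2\delta\Big).\tag{2.4}$$
*Here $C_*=C(2+\sigma_*^{-2})^{C/\gamma^2}$, where $C$ depends only on $\zeta$ and $c_\zeta$.*

**Assumption 3.** For some $\beta\in(0,1]$ and $c_\beta>0$, we have $\mathcal D(\lambda)\le c_\beta\lambda^\beta$ for $0<\lambda\le1$.

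If the conditional laws are symmetric, Assumption 1 forces $f_\sigma=f_\rho$ and $v_u=0$. Assumption 3 is then the approximation condition of [13]. For $\beta<1$ the target need not belong to $\mathcal H_K$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and take $T=\lceil m^{p}/\eta\rceil$. If $p=2/(2\beta+\zeta)$, then*
$$\mathbb E\|\hat f_{2T+1}-f_{\sigma_*}\|_\rho^2\le C'm^{-\frac{2\beta}{2\beta+\zeta}},\qquad \mathbb E\max_{T<t\le2T+1}\|f_t\|_K^2\le C'(\eta T)^{1-\beta}.\tag{2.5}$$
*If $p=\min\{2/(2\beta+\zeta),1\}$, then with confidence at least $1-\delta$,*
$$\|\hat f_{2T+1}-f_{\sigma_*}\|_\rho^2\le C'm^{-\min\{\frac{2\beta}{2\beta+\zeta},\,\beta\}}\log\frac2\delta.\tag{2.6}$$
*The constant $C'$ is an absolute multiple of $(1+c_\beta)C_*$.*

The next theorem derives Assumption 1 from a quantile condition alone.

**Theorem 3.** *Let $0\le\varepsilon<1/2$ and $\nu\ge0$, and let $f^*:\mathcal X\to[-1,1]$ be measurable. Suppose that*
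$$\operatorname{Prob}\big(|Y-f^*(x)|\le\nu\mid X=x\big)\ge1-\varepsilon\ \text{ for almost every }x,\qquad \sigma_*\ge\frac{100\,\nu}{(1-2\varepsilon)^2}.\tag{2.7}$$

*(i) Assumption 1 holds with $\gamma=(1-2\varepsilon)^2/12$. For almost every $x$ and all $\sigma\ge\sigma_*$,*
$$|f_\sigma(x)-f^*(x)|\le\min\Big\{\sigma,\ \frac6{1-2\varepsilon}\big|\mathbb E[\phi_\sigma'(f^*(x)-Y)\mid X=x]\big|\Big\}.\tag{2.8}$$

*(ii) Suppose also that Assumption 2 holds and that $\mathcal H_K$ is dense in $L^2_{\rho_X}$. If $\eta$ is fixed, $T\to\infty$ and $T^{\zeta/2}/m\to0$, then $\mathbb E\|\hat f_{2T+1}-f_{\sigma_*}\|_\rho^2\to0$.*

*(iii) Suppose, in addition to (2.7), that Assumption 2 holds, that $\varepsilon\le1/4$, and that $D(f^*,\lambda)\le c_\beta\lambda^\beta$ for some $\beta\in(0,1]$. Let $\rho(\cdot|x)=(1-\varepsilon)\rho_x^{\rm in}+\varepsilon\rho_x^{\rm out}$, where $\rho_x^{\rm in}$ is symmetric about $f^*(x)$. Then, with $T$ as in (2.5),*
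$$\mathbb E\|\hat f_{2T+1}-f^*\|_\rho^2\le C''\big(m^{-\frac{2\beta}{2\beta+\zeta}}+\varepsilon^2\big),$$
*where $C''$ depends only on $\sigma_*,\zeta,c_\zeta$ and $c_\beta$.*

The outliers in Theorem 3 may depend on $x$ in any measurable way. Unbounded responses can first be truncated to $[-1,1]$, since this preserves (2.7). The constant $\gamma$ does not depend on $\sigma_*$, so $C_*$ is polynomial in $1/\sigma_*$ for fixed $\varepsilon$.

If the inliers are symmetric and the outliers lie at distance at least $\Delta\ge\sigma_*$ from $f^*(x)$, then (2.8) bounds the bias by $6\varepsilon\Delta e^{-\Delta^2/(2\sigma_*^2)}/(1-2\varepsilon)$. The threshold $1/2$ is sharp: if $Y=\pm1$ with equal probabilities, then $\Phi_\sigma$ has two minimizers for every $\sigma<1$.

The number of scales in Definition 1 grows with $T$. The last theorem shows why a fixed list is not enough.

**Theorem 4.** *Let $0<\beta<1$, $0<\zeta<2$ and $\infty\ge s_1>\dots>s_n=\sigma_*$. There are a compact space $\mathcal X$, a kernel $K$ and a law $\rho$ satisfying Assumptions 1–3 with these exponents, and a constant $c>0$, with the following property. Run (2.1) from $f_1=0$ with the sample mean replaced by the expectation under $\rho$. Use any $\eta\in(0,1]$ and any nonincreasing sequence $(\sigma_t)$ in $\{s_1,\dots,s_n\}$. Then*
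$$\|\hat f_t-f_{\sigma_*}\|_\rho^2\ge c\qquad\text{for every }t\ge1 .$$

This covers a single fixed scale, least squares followed by MCC, and any fixed finite ladder of scales. We end the section with two examples.

**Example 1.** If every conditional law is unimodal, symmetric or not, then Assumption 1 holds for every $\sigma_*>0$, with $\gamma=\frac12e^{-13/\sigma_*^2}$.

**Example 2.** Let $\mathcal X=[0,1]^d$, and let $\mathcal H_K$ be the Sobolev space $H^s$, $s>d/2$, with an equivalent norm. Suppose that, given $X=x$, the response is $F_j(x)+e_j$ with probability $\pi_j(x)$, for $j=1,\dots,J$. The laws of the $e_j$ are fixed, and $F_j,\pi_j$ belong to the Hölder space $C^\alpha$ with $0<\alpha<s$. If Assumption 1 holds, then (2.5) gives
$$\mathbb E\|\hat f_{2T+1}-f_{\sigma_*}\|_\rho^2=O\big(m^{-2\alpha/(2\alpha+d)}\big).$$
This is the classical minimax rate over Hölder balls [23].

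## 3. Discussions and comparison with related work

The closest work is [13], from which we take the covering number framework, the projection, and the use of norm bounds on the iterates to control the sample error. Its rate is that of (2.6), with an arbitrarily small loss in the exponent, provided that $\sigma$ grows polynomially with $m$. The operator analysis of Guo, Hu and Shi [11] and its recent distributed version [19] also need a polynomially growing $\sigma$. These papers treat the algorithm as a perturbation of least squares, with target $f_\rho$. In Theorem 2 the final scale is fixed and may be small, and the target can be far from $f_\rho$.

At a fixed scale, Bai, Christmann and Shi [1] obtain optimal rates for a kernel stochastic gradient method. Their treatment of the Welsch loss confines predictions and responses to a range on which it is strongly convex. Rates for convex losses are given in [15, 16], and a general theory of implicit regularization is developed in [21]. The statistical results for correntropy and related nonconvex losses in [8, 9, 10, 24] concern global empirical minimizers. In finite dimension, Mei, Bai and Montanari [18] prove global convergence for robust linear regression with symmetric noise, under a condition that excludes other stationary points of the population risk. None of these results gives a rate for kernel gradient descent when the conditional risk has several local minima.

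Lowering the scale is an old idea. It is the graduated non-convexity of Blake and Zisserman [2], it appears as kernel annealing in information theoretic learning [6], and it is widely used in robotics [26]. The guarantee of Hazan, Levy and Shalev-Shwartz [12] assumes that each objective is strongly convex on a ball containing the preceding minimizer. Mukhoty et al. [20] analyze a stagewise reweighting method for linear regression under conditions on the design. Chen et al. [3] handle Huber contamination for general designs by a different algorithm, with spectral constraints on the weights. The breakdown of redescending location estimators goes back to Huber [14]. Theorem 3(i) supplies the uniqueness and nondegeneracy at all scales that continuation needs.

An argument through basins of attraction is not available here. In the proof of Theorem 4, the starting point can be made arbitrarily close to the target in the uniform norm, and gradient descent still fails. We instead adapt the relative energy method from continuum mechanics [4]. As the scale changes, the excess risk changes by two terms. One is at most a multiple of the excess risk itself. The other pairs the gradient with the velocity $v_u$ of the target, and the descent steps pay for it. This uses no convexity after the first $T$ steps, and it allows the iterates to enter wrong local minima on a small set of inputs.

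Our results have limits. They say nothing when the highest mode jumps as $\sigma$ decreases. The rate in Theorem 2 needs regularity of the whole path, and not only of its endpoint. The constant $C_*$ grows rapidly as $\gamma\to0$. Theorem 4 is proved for the infinite-sample iteration only.

## 4. Error estimations and proofs

We write $P$ for expectation under $\rho$ and $P_m$ for the sample mean. The letter $C$ denotes constants that are absolute in Subsections 4.1 and 4.2, and that may depend on $\zeta$ and $c_\zeta$ in Subsections 4.3–4.6. Since $\mathcal H_K$ is separable, the suprema below are measurable.

### 4.1. Error decomposition

Put $\theta=e^u-1$ and $\omega=e^{-u/2}$, so that $\omega\le\min\{\sigma(u),1\}$. Let $g_u=f_{\sigma(u)}$ and $\ell_u=\phi_{\sigma(u)}$, and define
$$\psi_u(r)=\ell_u'(r)=re^{-\theta r^2/2},\qquad k_u(r)=\partial_u\ell_u(r)=-\frac{e^u}2\int_0^rt^3e^{-\theta t^2/2}\,dt .$$
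The functions $\ell_u$ and $-k_u$ are even and nondecreasing in $|r|$. On all of $\mathbb R$,
$$|\psi_u'|\le1,\qquad \psi_{u'}^2\le\psi_u^2\le2\ell_u\quad(u'\ge u).\tag{4.1}$$
For $|r|\le3$,
$$\ell_u+|k_u|\le C\omega^2,\qquad|\psi_u|+|k_u'|\le C\omega,\qquad|k_u''|\le C,\qquad|\psi_u''|\le C/\omega.\tag{4.2}$$
If $\theta\le1$, then (4.2) follows from compactness and $\omega^2\ge1/2$. If $\theta\ge1$, it follows by rescaling $r$ by $\sigma(u)$, because $\omega^2\le\sigma(u)^2\le2\omega^2$.

We have $\mathbb E[\psi_u(g_u(x)-Y)|x]=0$. Differentiating in $u$, and using $\mathbb E[\psi_u'(g_u(x)-Y)|x]\ge2\gamma$, gives
$$\mathbb E\big[k_u'(g_u(x)-Y)+v_u(x)\psi_u'(g_u(x)-Y)\,\big|\,x\big]=0,\qquad |v_u|\le C\omega/\gamma.\tag{4.3}$$

For $a\in[-2,2]$ and a point $(x,y)$, write $g=g_u(x)$ and define
$$\begin{aligned}
L_u(a)&=\ell_u(a-y)-\ell_u(g-y),\\
W_u(a)&=\min\{(a-g)^2,\omega^2\},\\
Q_u(a)&=k_u(a-y)-k_u(g-y)+v_u(x)\big(\psi_u(a-y)-\psi_u(g-y)\big).
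\end{aligned}$$

**Lemma 1.** *Each of $L_u$, $W_u$ and $\gamma Q_u$ is $C$-Lipschitz in $a$ and is bounded in absolute value by $C\sqrt{W_u}$. Furthermore,*
$$\mathbb E[L_u(a)|x]\ge\gamma W_u(a),\qquad\big|\mathbb E[Q_u(a)|x]\big|\le CW_u(a)/\gamma .$$

*Proof.* The three functions vanish at $a=g$. By (4.1)–(4.3), they are $C\omega$-Lipschitz and bounded by $C\omega^2$. This proves the first assertion. The lower bound follows from (2.2).

By (4.3), the function $a\mapsto\mathbb E[Q_u(a)|x]$ vanishes at $g$ together with its derivative. Its second derivative is bounded by $C/\gamma$, and the function itself by $C\omega^2/\gamma$. This proves the last bound. ∎

For $f\in\mathcal H_K$, let $\bar f$ be $f$ truncated to $[-2,2]$. We write $L_u(\bar f)$ for the function of $(x,y)$ obtained by taking $a=\bar f(x)$, and use the same convention for the other functions. Define the empirical excess risk
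$$\mathcal F(u,f)=P_m\big[\ell_u(f(x)-y)-\ell_u(g_u(x)-y)\big].$$
Truncation does not increase the loss, so $\mathcal F(u,f)\ge P_mL_u(\bar f)$. Also,
$$(\hat f-g_U)^2\le\min\{(\bar f-g_U)^2,4\}\le4e^UW_U(\bar f).$$
Lemma 1 now gives
$$\frac{\gamma e^{-U}}8\|\hat f-f_{\sigma_*}\|_\rho^2\le\frac12PL_U(\bar f)\le\mathcal F(U,f)+\Big(\frac12P-P_m\Big)L_U(\bar f).\tag{4.4}$$
The two terms on the right are the computation error and the sample error.

### 4.2. Computation error along the path

The gradient of $\mathcal F(u,\cdot)$ in $\mathcal H_K$ is
$$\Gamma(u,f)=P_m[\psi_u(f(x)-y)K_x].$$
It is $1$-Lipschitz in $f$, by (4.1). With $\Gamma_t=\Gamma(u_t,f_t)$, every step of (2.1) therefore satisfies
$$\mathcal F(u_t,f_{t+1})\le\mathcal F(u_t,f_t)-\frac\eta2\|\Gamma_t\|_K^2 .\tag{4.5}$$
The next lemma bounds the effect of changing the scale. It is the central estimate.

**Lemma 2.** *There are absolute constants $C_1,C_2$ with the following property. Put $A=C_2/\gamma^2$ and*
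$$q_u=AL_u-Q_u-(C_1/\gamma)W_u .$$
*Then $\mathbb E[q_u(a)|x]\ge W_u(a)$. Moreover, if $0\le u\le u'\le U$ and $u'-u\le\tau$, then for all $f,h\in\mathcal H_K$,*
$$\partial_u\mathcal F(u,f)\le A\mathcal F(u,f)+\|\Gamma(u',f)\|_K\|h\|_K-P_mq_u(\bar f)+N_u(h)+A\tau,\tag{4.6}$$
*where*
$$N_u(h)=P_m\big[(v_u-h)^2-\psi_u(g_u-y)(v_u-h)\big].$$

*Proof.* Fix a sample point $(x,y)$. Abbreviate $a=f(x)$, $\bar a=\bar f(x)$, $g=g_u(x)$, $v=v_u(x)$, $b=h(x)$ and $W=W_u(\bar a)$. Put
$$\Psi=\psi_{u'}(a-y),\qquad E=\ell_u(a-y)-\ell_u(\bar a-y)\ge0 .$$
Since $k_u$ is nonincreasing in $|r|$, the contribution of this point to $\partial_u\mathcal F(u,f)$ satisfies
$$k_u(a-y)-k_u(g-y)-v\psi_u(g-y)\le Q_u(\bar a)-v\psi_u(\bar a-y).\tag{4.7}$$
We split the last term as
$$\begin{aligned}-v\psi_u(\bar a-y)={}&-\Psi b+v\big(\Psi-\psi_u(\bar a-y)\big)\\&-\big(\Psi-\psi_u(g-y)\big)(v-b)-\psi_u(g-y)(v-b),\end{aligned}$$
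and claim that
$$\omega|\Psi-\psi_u(\bar a-y)|+\big(\Psi-\psi_u(g-y)\big)^2\le C(W+E+\tau).\tag{4.8}$$

Suppose first that $|a|\le2$. Since $\partial_u\psi_u=k_u'$, (4.2) gives $|\Psi-\psi_u(a-y)|\le C\omega\min\{\tau,1\}$. Also $|\psi_u(a-y)-\psi_u(g-y)|\le C\sqrt W$. These two bounds imply (4.8).

Suppose next that $|a|>2$. Then $|\bar a-g|\ge1$, so $W=\omega^2$. By (4.1) and (4.2),
$$\Psi^2\le2\ell_u(a-y)\le2E+C\omega^2 .$$
The other two values of $\psi_u$ in (4.8) are at most $C\omega$ in absolute value. So (4.8) holds in this case too.

By (4.8), the bound $|v|\le C\omega/\gamma$ and Young's inequality, the right side of (4.7) is at most
$$Q_u(\bar a)+\frac{C_1}\gamma(W+E+\tau)-\Psi b+(v-b)^2-\psi_u(g-y)(v-b)$$
for an absolute constant $C_1$. By Lemma 1, we can choose $C_2$ so large that $A\ge\max\{1,C_1/\gamma\}$ and $\mathbb E[q_u|x]\ge W_u$. The first two terms are then at most
$$A\big(L_u(\bar a)+E\big)-q_u(\bar a)+A\tau .$$
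The sample mean of $L_u(\bar a)+E$ is $\mathcal F(u,f)$, and that of $\Psi b$ is $\langle\Gamma(u',f),h\rangle_K$. Averaging proves (4.6). ∎

For the first $T$ steps we use the standard estimate for convex gradient descent.

**Lemma 3.** *For every $h\in\mathcal H_K$,*
$$\mathcal F(0,f_{T+1})+\frac\lambda4\|f_{T+1}\|_K^2\le\mathcal F(0,h)+\lambda\|h\|_K^2 .$$

*Proof.* For $t\le T$, convexity and (4.5) give
$$2\eta\big(\mathcal F(0,f_{t+1})-\mathcal F(0,h)\big)\le\|f_t-h\|_K^2-\|f_{t+1}-h\|_K^2 .$$
Sum over $t$ and use that $\mathcal F(0,f_t)$ is nonincreasing. This yields
$$\mathcal F(0,f_{T+1})-\mathcal F(0,h)\le\frac\lambda2\big(\|h\|_K^2-\|f_{T+1}-h\|_K^2\big).$$
Finally, $\|f_{T+1}-h\|_K^2\ge\frac12\|f_{T+1}\|_K^2-\|h\|_K^2$. ∎

### 4.3. Estimations involving empirical process theory

We use a concentration inequality of Wu, Ying and Zhou [25], in the form given in [16] and [13, Lemma 4]. Only the case of variance exponent one is needed.

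**Lemma 4.** *Let $\mathcal G$ be a class of measurable functions with $|g|\le M$ and $Pg^2\le M\,Pg$. Suppose that its empirical $L^2$ covering numbers satisfy $\mathbb E\log\mathcal N(\mathcal G,r)\le ar^{-\zeta}$ for all $r>0$, where $a\ge M^\zeta$ and $0<\zeta<2$. Then, for $b>0$, with probability at least $1-e^{-b}$,*
$$\sup_{g\in\mathcal G}\Big(\frac12P-P_m\Big)g\le c'_\zeta M^{\frac{2-\zeta}{2+\zeta}}\Big(\frac am\Big)^{\frac2{2+\zeta}}+\frac{20Mb}m,$$
*where $c'_\zeta$ depends only on $\zeta$.*

**Lemma 5.** *Let $M\ge1$ and $0<\mu\le1$. Let $q(a)=q(a,x,y)$ be bounded by $M$ and $M$-Lipschitz in $a\in[-2,2]$, and suppose that $\mathbb E[q(a)^2|x]\le M\,\mathbb E[q(a)|x]$. Define*
$$Z(q)=\max\Big\{0,\ \sup_{f\in\mathcal H_K}\Big[\Big(\frac12P-P_m\Big)q(\bar f)-\mu\|f\|_K^2\Big]\Big\}.$$
*Under Assumption 2, for $b>0$, with probability at least $1-e^{-b}$,*
$$Z(q)\le\mu+CM^2\,\frac{\mu^{-\zeta/2}+b}m .$$

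*Proof.* For $r=2^j$, $j\ge0$, the class $\{q(\bar f):\|f\|_K\le r\}$ satisfies the hypotheses of Lemma 4 with $a=\max\{c_\zeta,1\}(Mr)^\zeta$. Apply that lemma with $b+j+1$ in place of $b$, and take a union bound over $j$. Note that $(j+1)/m\le C(r^\zeta/m)^{2/(2+\zeta)}$. Thus, with probability at least $1-e^{-b}$, for all $j$,
$$\begin{aligned}\sup_{\|f\|_K\le r}\Big(\frac12P-P_m\Big)q(\bar f)&\le CM\Big(\frac{r^\zeta}m\Big)^{\frac2{2+\zeta}}+\frac{20Mb}m\\&\le\frac{\mu r^2}4+CM^2\frac{\mu^{-\zeta/2}+b}m .\end{aligned}$$
The second step is Young's inequality. Every $f$ belongs to one of these balls with $r^2\le4\|f\|_K^2+1$, which completes the proof. ∎

By Lemmas 1 and 2, the functions $q_u$ and $L_U$ satisfy the hypotheses of Lemma 5 with $M=CA^2$.

### 4.4. Bounding the iterates

Let $h_*$ and $h_u$ attain $D(f_\rho,\lambda)$ and $D(v_u,\lambda)$. These functions are deterministic. The minimizer depends linearly and continuously on its target, so $u\mapsto h_u$ is continuous. Put
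$$\kappa=e^{-AU},\qquad\mu=\frac{\kappa\lambda}{16(U+1)},\qquad R=\max_{T<t\le2T+1}\|f_t\|_K,$$
$$N=\mathcal F(0,h_*)+\lambda\|h_*\|_K^2+\int_0^Ue^{-Au}N_u(h_u)\,du .$$

**Proposition 1.** *Almost surely,*
$$\kappa\mathcal F(U,f_{2T+1})+\frac\kappa8\lambda R^2\le N+\frac U\kappa\mathcal D(\lambda)+AU^2\lambda+U\mu R^2+\int_0^UZ(q_u)\,du.\tag{4.9}$$

*Proof.* Let $\tau=U/T=U\eta\lambda$. Take $T<t\le2T$ and $u\in[u_{t-1},u_t]$. Since $Pq_u(\bar f_t)\ge0$, we have
$$-P_mq_u(\bar f_t)\le Z(q_u)+\mu R^2 .$$
Young's inequality gives
$$\|\Gamma_t\|_K\|h_u\|_K\le\frac{\kappa\eta}{4\tau}\|\Gamma_t\|_K^2+\frac{U\lambda}\kappa\|h_u\|_K^2 .$$
Apply Lemma 2 with $u'=u_t$ and multiply by $e^{-Au}$. Bounding this factor by one on the nonnegative terms, we get
$$\begin{aligned}\partial_u\big[e^{-Au}\mathcal F(u,f_t)\big]\le{}&\frac{\kappa\eta}{4\tau}\|\Gamma_t\|_K^2+\frac{U\lambda}\kappa\|h_u\|_K^2\\&+e^{-Au}N_u(h_u)+Z(q_u)+\mu R^2+A\tau .\end{aligned}$$

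Integrate over $[u_{t-1},u_t]$, an interval of length $\tau$. By (4.5), replacing $f_t$ by $f_{t+1}$ then lowers $e^{-Au_t}\mathcal F(u_t,\cdot)$ by at least $\frac{\kappa\eta}2\|\Gamma_t\|_K^2$. Sum over $t$, and bound the initial term $\mathcal F(0,f_{T+1})$ by Lemma 3. This shows that
$$\kappa\mathcal F(U,f_{2T+1})+\frac\lambda4\|f_{T+1}\|_K^2+\frac{\kappa\eta}4\sum_{t=T+1}^{2T}\|\Gamma_t\|_K^2$$
is at most the right side of (4.9).

Finally, $R\le\|f_{T+1}\|_K+\eta\sum_{t=T+1}^{2T}\|\Gamma_t\|_K$. Since $\lambda\eta T=1$, the Cauchy–Schwarz inequality gives
$$\lambda R^2\le2\lambda\|f_{T+1}\|_K^2+2\eta\sum_{t=T+1}^{2T}\|\Gamma_t\|_K^2 .$$
As $\kappa\le1$, this proves (4.9). ∎

### 4.5. Bounding the total error

**Proof of Theorem 1.** The sample error in (4.4) at $f=f_{2T+1}$ is at most $Z(L_U)+\mu R^2$. Multiply (4.4) by $\kappa$ and combine it with (4.9). By the choice of $\mu$,
$$\frac{\kappa\gamma e^{-U}}8\|\hat f_{2T+1}-f_{\sigma_*}\|_\rho^2+\frac\kappa{16}\lambda R^2\le N+\frac U\kappa\mathcal D(\lambda)+AU^2\lambda+\mathcal Z,\tag{4.10}$$
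where $\mathcal Z=Z(L_U)+\int_0^UZ(q_u)\,du$.

We have $\mathbb E\mathcal F(0,h_*)=\frac12\|h_*-f_\rho\|_\rho^2$. Since $\psi_u(g_u-y)$ has conditional mean zero, $\mathbb EN_u(h_u)=\|v_u-h_u\|_\rho^2$. Hence $\mathbb EN\le\mathcal D(\lambda)$. Integrating the tail bound of Lemma 5 gives
$$\mathbb E\mathcal Z\le(U+1)\big(\mu+CM^2\mu^{-\zeta/2}/m\big).$$
Every constant factor here and in (4.10) is bounded by a fixed polynomial in $1/\gamma$, $e^U$ and $1/\kappa$, and hence by a constant of the form $C_*$. This proves (2.3).

For (2.4), we allow $C_*$ to increase from line to line. Put $z_0=\mu+CM^2\mu^{-\zeta/2}/m$ and $z_1=CM^2/m$, with $C$ as in Lemma 5. Each variable $Z$ occurring in $\mathcal Z$ satisfies $\mathbb E\exp((Z-z_0)/(2z_1))\le2$. By Jensen's inequality, so does their average $\mathcal Z/(U+1)$. Thus, with probability at least $1-\delta/2$,
$$\mathcal Z\le(U+1)\big(z_0+2z_1\log(4/\delta)\big).$$

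Next, write $N=\lambda\|h_*\|_K^2+P_m\xi$, where $\xi$ is a deterministic function of $(x,y)$, and put
$$\Lambda=(h_*-f_\rho)^2+\int_0^U(v_u-h_u)^2\,du .$$
Then $|\xi|\le C_*(\Lambda+\sqrt\Lambda)$ and $P\Lambda\le\mathcal D(\lambda)$. Since $\|h\|_\infty\le\|h\|_K$, we also have $\Lambda\le C_*B$, where $B=1+\mathcal D(\lambda)/\lambda$. It follows that $|\xi|\le C_*B$ and $P\xi^2\le C_*B\,\mathcal D(\lambda)$. By Bernstein's inequality, with probability at least $1-\delta/2$,
$$N\le2\mathcal D(\lambda)+\frac{C_*B}m\log\frac2\delta .$$
Inserting both bounds in (4.10) proves (2.4). ∎

**Proof of Theorem 2.** We have $m^{-p}/2\le\lambda\le m^{-p}$. For both choices of $p$, $p(\beta+\zeta/2)\le1$. Hence $\lambda+\lambda^{-\zeta/2}/m$ is at most an absolute multiple of $\lambda^\beta$, and (2.3) gives (2.5). If also $p\le1$, then $(1+c_\beta\lambda^{\beta-1})/m\le2(1+c_\beta)\lambda^\beta$, and (2.4) gives (2.6). ∎

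### 4.6. Contamination below one half

**Proof of Theorem 3.** (i) The case $\sigma=\infty$ is immediate. Otherwise fix $x$, replace $Y$ by $(Y-f^*(x))/\sigma$, and divide the risk by $\sigma^2$. Put
$$G(r)=e^{-r^2/2},\qquad\psi(r)=rG(r),\qquad\Phi(a)=1-\mathbb EG(a-Y),\qquad c=1-2\varepsilon .$$
Moving the inliers to $0$ produces a law $(1-\varepsilon)\delta_0+\varepsilon\pi$, with risk $\Phi_0$. Since $|\psi|,|\psi'|,|\psi''|\le2$, condition (2.7) implies
$$|\Phi^{(j)}-\Phi_0^{(j)}|\le2\nu/\sigma\le c^2/50,\qquad j=0,1,2.\tag{4.11}$$

*Step 1: the interval $[-1,1]$.* The vector $V(r)=(\psi'(r),\sqrt2\,\psi(r))$ satisfies
$$|V(r)|^2=(1+r^4)e^{-r^2}.$$
This is nonincreasing in $|r|$, because its derivative with respect to $r^2$ is $-(r^2-1)^2e^{-r^2}$. At $|r|=1$ it equals $2/e$.

Let $|a|\le1$ and $\mathbf n=V(a)/|V(a)|$. The first coordinate of $\mathbf n$ is nonnegative. We claim that $\mathbf n\cdot V(r)\ge-\sqrt{2/e}$ for every $r$. For $|r|\ge1$, this follows from the bound on $|V(r)|$. For $|r|<1$, it follows from $\psi'(r)\ge0$ and $|\psi|\le e^{-1/2}$. Therefore
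$$\mathbf n\cdot\big(\Phi_0''(a),\sqrt2\,\Phi_0'(a)\big)\ge(1-\varepsilon)|V(a)|-\varepsilon\sqrt{2/e}\ge c\sqrt{2/e}.$$
With (4.11), this gives
$$\max\{\Phi''(a),0\}+\sqrt2\,|\Phi'(a)|\ge c/2,\qquad|a|\le1.\tag{4.12}$$

*Step 2: the interval $I=[-1-c/4,1+c/4]$.* We have $\pm\Phi_0'(\pm1)\ge ce^{-1/2}$, and $\Phi_0'$ is $1$-Lipschitz. Hence $\operatorname{sign}(a)\Phi'(a)\ge c/4$ for $1\le|a|\le1+c/4$. In particular, $\Phi'$ has a zero $g\in(-1,1)$.

Together with (4.12), this shows that $\Phi''\ge c/4$ at every point of $I$ where $|\Phi'|\le c/6$. Starting from $g$ in either direction, $|\Phi'|$ therefore grows at rate at least $c/4$ until it reaches $c/6$. It cannot fall below that level again within $I$. Thus
$$\operatorname{sign}(a-g)\Phi'(a)\ge\frac c6\min\{|a-g|,1\},\qquad a\in I.\tag{4.13}$$
Integration gives $\Phi(a)-\Phi(g)\ge\frac c{12}\min\{(a-g)^2,1\}$ on $I$.

*Step 3: outside $I$.* Let $a>1+c/4$; the other side is symmetric. Choose $a'\in(0,1)$ with $\psi(a')=\psi(a)$. Put $\Delta=a-a'$ and $H(r)=G(r)-G(r+\Delta)$.

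The function $H$ vanishes at infinity and is antisymmetric about $-\Delta/2$. Its critical points solve $\psi(r+\Delta)=\psi(r)$. There are none in $[-\Delta,0]$. The only positive one is $a'$, since $\psi(r+\Delta)/\psi(r)$ is strictly decreasing for $r>0$. Hence $\max|H|=H(a')$, and
$$\begin{aligned}\Phi_0(a)-\Phi_0(a')&=(1-\varepsilon)H(a')+\varepsilon\int H(a'-y)\,d\pi(y)\\&\ge cH(a')\ge c\big(G(1)-G(1+c/4)\big)\ge\frac{c^2}4\psi(5/4)>0.14\,c^2 .\end{aligned}$$
By (4.11) and Step 2, $\Phi(a)-\Phi(g)\ge c^2/10$.

After rescaling, Steps 2 and 3 give (2.2) with $\gamma=c^2/12$. The bound (2.8) follows from $|g|<1$ and from (4.13) at $a=0$.

(ii) By density, $D(g,\lambda)\to0$ as $\lambda\to0$ for every $g\in L^2_{\rho_X}$. Also $D(v_u,\lambda)\le\|v_u\|_\rho^2$, which is bounded in $u$. Dominated convergence gives $\mathcal D(\lambda)\to0$, and (2.3) applies.

(iii) We may take $\gamma=1/48$. The functions $\psi_u$ and $k_u'$ are odd, so the inliers do not contribute to their conditional means at $f^*(x)-Y$. By (4.2), both means are at most $C\varepsilon$ in absolute value. Then (2.8) gives $|g_u-f^*|\le C\varepsilon$, and (4.3) together with $|k_u''|\le C$ gives $|v_u|\le C\varepsilon$. Consequently,
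$$\mathcal D(\lambda)\le2c_\beta\lambda^\beta+C(U+1)\varepsilon^2 .$$
Now apply (2.3) and use $|f_{\sigma_*}-f^*|\le C\varepsilon$. ∎

### 4.7. Failure of finite schedules

**Proof of Theorem 4.** In the construction, fitting a sequence of rare inputs drags the prediction at one further input out of the window of the loss, and it never returns.

*The responses.* The functions $\phi'_{s_1},\dots,\phi'_{s_n}$ are linearly independent on $(0,1]$. Hence there is a finitely supported signed measure on $(0,1]$ whose integral against $\phi'_{s_j}$ is zero for $j<n$ and positive for $j=n$. The functions are odd. Reflecting the negative part and normalizing therefore gives a probability measure $\pi$ on $[-1,1]$ with the same two properties.

Take any $0<\varepsilon\le1/4$, and put
$$\bar\pi=(1-\varepsilon)\delta_0+\varepsilon\pi,\qquad S(a)=\int\phi'_{\sigma_*}(a-y)\,d\bar\pi(y).$$
Then $S(0)<0$. By (4.13), the minimizer $g$ of the risk of $\bar\pi$ at scale $\sigma_*$ lies in $(0,\sigma_*)$, and $-S\ge c_1>0$ on $[-g/2,g/2]$. By (2.8), $g\to0$ as $\varepsilon\to0$.

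*The inputs.* Let $(\mathbf e_k)_{k\ge0}$ be the standard basis of $\ell^2$. Put
$$b_k=2^{-(1-\beta)k/2},\qquad a_k=a_02^{-(1-\beta)k/4},$$
with $a_0>0$ chosen so that $\sum_{k\ge0}a_k^2=1$. Let $\xi_0=\sum_{k\ge0}a_k\mathbf e_k$, and let $\xi_k=b_k\mathbf e_k$ for $k\ge1$. We use the linear kernel on the compact set $\mathcal X=\{0,\xi_0,\xi_1,\dots\}$.

The point $\xi_0$ has response $0$ and mass $p_0\in(0,1/2]$, to be chosen below. For $k\ge1$, the point $\xi_k$ has response law $\bar\pi$ and mass $p_k=(1-p_0)(2^\beta-1)2^{-\beta k}$.

*The assumptions.* Assumption 1 follows from Theorem 3 with $\nu=0$. On the unit ball, $|f(\xi_k)|\le b_k$ for $k\ge1$. The logarithm of the uniform covering number is therefore $O(\log^2(1/r))$ as $r\to0$, which gives Assumption 2.

The functions $f_\rho$ and $v_u$ are bounded multiples of the indicator of $\{\xi_k:k\ge1\}$. Approximate this indicator by $\langle w,\cdot\rangle$, where $w_k=1/b_k$ for $1\le k\le J$, $w_k=0$ for $k>J$, and $w_0$ is chosen so that $\langle w,\xi_0\rangle=0$. The squared error is $O(2^{-\beta J})$, and $\|w\|^2=O(2^{(1-\beta)J})$. Taking $2^{-J}\asymp\lambda$ gives Assumption 3.

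*The iteration.* At the scales $s_1,\dots,s_{n-1}$ the gradient at $0$ vanishes, so the iterate stays at $0$. From the first use of $\sigma_*$, count the steps by $t\ge0$ and write the iterate as $\langle w(t),\cdot\rangle$. Put
$$r_t=\langle w(t),\xi_0\rangle,\qquad z_k(t)=b_kw_k(t),\qquad I_t=\eta p_0\sum_{j<t}|\phi'_{\sigma_*}(r_j)| .$$
Then $w_0(t)\ge-a_0I_t$, and for $k\ge1$,
$$z_k(t+1)=z_k(t)-\eta p_kb_k^2S(z_k(t))-\eta p_0a_kb_k\phi'_{\sigma_*}(r_t).$$
The map $z\mapsto z-\eta p_kb_k^2S(z)$ is nondecreasing, because $S'\le1$. On $[-g/2,g/2]$ it increases its argument by at least $c_2\eta2^{-k}$, where $c_2=c_1(2^\beta-1)/2$. By induction, as long as $I_t\le g/2$,
$$z_k(t)\ge\min\{g/2,\ c_22^{-k}\eta t\}-a_kb_kI_t .$$
Since $\sum_{k\ge0}a_k^2=1$, it follows that
$$r_t\ge\Theta(\eta t)-\frac g2,\qquad \Theta(s):=\sum_{k\ge1}\frac{a_k}{b_k}\min\{g/2,\ c_22^{-k}s\}.\tag{4.14}$$
The function $\Theta$ is nondecreasing and does not depend on $p_0$. The term $k=\lfloor\log_2s\rfloor$ shows that $\Theta(s)\ge c_3s^{(1-\beta)/4}$ for $s\ge2$, with $c_3>0$.

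Let $\psi^*(r)=\sup_{r'\ge r}|\phi'_{\sigma_*}(r')|$. This function is nonincreasing, is bounded by $\sigma_*$, and has Gaussian decay as $r\to\infty$. Hence
$$C_0:=\sigma_*+\int_0^\infty\psi^*\big(\Theta(s)-g/2\big)\,ds<\infty .$$
If $I_t\le g/2$, then (4.14) at the times $0,\dots,t$ gives $I_{t+1}\le p_0C_0$. Choose $p_0\le g/(2C_0)$. By induction, $I_t\le g/2$ and (4.14) hold for all $t$.

Choose $s_0$ with $\Theta(s_0)\ge1+g/2$. If $\eta t\ge s_0$, then $r_t\ge1$ while $f_{\sigma_*}(\xi_0)=0$. The error of the projected iterate is then at least $p_0$.

If $\eta t<s_0$, or if the scale $\sigma_*$ has not yet been used, then $\|w\|\le\sigma_*s_0$. Fix $k\ge1$ with $b_k\sigma_*s_0\le g/2$. The input $\xi_k$ then contributes at least $p_kg^2/4$ to the error. The theorem holds with $c=\min\{p_0,\,p_kg^2/4\}$. ∎

## 5. Appendix

**Proof of Example 1.** Fix $x$ and a finite $\sigma\ge\sigma_*$. By Khinchine's theorem [7], a unimodal response has the law of $y_0+\Upsilon V$, where $y_0$ is a mode and $\Upsilon$ is uniform on $[0,1]$ and independent of $V$. Here $|y_0|\le1$ and $|V|\le2$. With $b=a-y_0$, integration over $\Upsilon$ gives
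$$\partial_a\Phi_\sigma(x,a)=e^{-b^2/(2\sigma^2)}H(a),\qquad H(a)=\sigma^2\,\mathbb E\,\frac{e^{(bV-V^2/2)/\sigma^2}-1}V ,$$
where the quotient is extended continuously to $V=0$.

For $|a|\le2$ we have $|b|\le3$, so $H'(a)\ge e^{-8/\sigma^2}$. A minimizer $g\in[-1,1]$ is a zero of $H$. Hence
$$(a-g)\,\partial_a\Phi_\sigma(x,a)\ge e^{-13/\sigma^2}(a-g)^2,\qquad|a|\le2 .$$
Integration gives (2.2) on $[-2,2]$. Outside this interval the risk increases with $|a|$, and $|\pm2-g|\ge1$. So (2.2) holds on $\mathbb R$. ∎

**Proof of Example 2.** The unit ball of $H^s$ has uniform metric entropy $O(r^{-d/s})$, by [5]. So Assumption 2 holds with $\zeta=d/s$.

Let $\Delta=|g_u(x)-g_u(x')|\le2$. Apply (2.2) at $x$ with $a=g_u(x')$, and at $x'$ with $a=g_u(x)$, and add the two inequalities. This gives
$$2\gamma\min\{\Delta^2,\sigma_*^2,1\}\le\Delta\sup_{|a|\le1}\big|\partial_a\Phi_{\sigma(u)}(x,a)-\partial_a\Phi_{\sigma(u)}(x',a)\big| .$$
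Thus $g_u$ is Hölder continuous of order $\min\{\alpha,1\}$, uniformly in $u$.

The risk is a smooth function of $u$, $a$ and the values $F_j(x),\pi_j(x)$. Its second derivative in $a$ is at least $2\gamma$ at $g_u(x)$. The implicit function theorem and (4.3) therefore show that $g_u$ and $v_u$ are bounded in $C^\alpha$, uniformly in $u$.

Extend any such function to a compactly supported $C^\alpha$ function on $\mathbb R^d$. Convolve it, at width $r$, with a smooth kernel whose moments of orders $1,\dots,\lceil\alpha\rceil$ vanish. The uniform error is $O(r^\alpha)$ and the $H^s$ norm is $O(r^{\alpha-s})$. Taking $r=\lambda^{1/(2s)}$ gives Assumption 3 with $\beta=\alpha/s$. Finally, $2\beta/(2\beta+\zeta)=2\alpha/(2\alpha+d)$. ∎
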